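\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}

\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\ip}[2]{\left\langle #1 , #2 \right\rangle}
\newcommand{\grad}{\nabla}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Gt}{\widetilde{G}}

\begin{document}

\title{\textbf{Optimal Gradient Complexity of Simulating Short-Step Hamiltonian Monte Carlo in Law for Analytic Targets}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Vempala implement a step of ideal \emph{Hamiltonian Monte Carlo} (HMC) with $\widetilde O((\kappa d)^{1/2}\eps^{-1})$ gradient evaluations, where $\kappa$ is the condition number, $d$ the dimension and $\eps$ the sampling error. We ask how far this cost can be lowered. Consider analytic potentials with Hessian between $I/2$ and $I$ and with $i$th derivative of operator norm at most $i!$. Fix a step-size $T\le 1/2$. For $N\le\mathrm{poly}(d)$ and $1/\mathrm{poly}(d)\le\delta\le1$, we show that simulating $N$ steps from the mode to accuracy $\delta$ costs
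\[
\widetilde\Theta\big(N\min\{d^{1/3}\delta^{-2/3},\,d^{1/2}\}\big)
\]
queries. The lower bound holds for all randomized algorithms, even if they have to approximate only the joint \emph{law} of the iterates. It follows that, for $\eps\le1$ and $2\le\kappa\le\eps^2\sqrt d$, the best implementation of the Chen--Vempala algorithm at its stated tolerance uses $\widetilde\Theta(\kappa^{4/3}d^{1/3}\eps^{-2/3})$ gradients in total. Together with recent samplers, the bound also shows that two consecutive states of stationary HMC are polynomially harder to produce than two independent samples.
\end{abstract}

\section{Introduction}

Let $f:\R^d\to\R$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, and let $\kappa=L/\mu$. Hamiltonian Monte Carlo samples from the density $\pi\propto e^{-f}$ by following the equation
\begin{equation}\label{eq:ode}
x''(t)=-\grad f(x(t)),\qquad x(0)=x,\qquad x'(0)=v
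\end{equation}
for a time $T$, the step-size. Write $\Phi(x,v)=x(T)$. \emph{Ideal HMC} is the Markov chain
\[
Y_k=\Phi(Y_{k-1},V_k),\qquad V_1,V_2,\ldots\ \text{independent standard Gaussian vectors}.
\]

The analysis of Chen and Vempala \cite{CV19} has two parts. First, the ideal chain with $T$ a small multiple of $1/\sqrt L$ has relaxation time $O(\kappa)$, and they show that this is tight. Second, each step is computed to a tolerance $\delta$ by an ODE solver. They give no lower bound for the second part, which is the source of the polynomial dependence on $d$.

Randomized quadrature is known to lower the cost of a step from order $d^{1/2}$ to order $d^{1/3}$ \cite{BM22}. There are three natural ways to try to do better. One can assume that $f$ is smoother and use a method of high order. One can aim only for the right law, since a sampler has no need for the trajectory of a particular velocity. One can also reuse information across steps. We show that, when smoothness is measured in operator norm, all three together gain only logarithmic factors until the cost per step reaches $\sqrt d$. The following problem permits all three.

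\bigskip
\noindent\textbf{Tracking $N$ steps of ideal HMC within $\delta$}

\medskip
Input: oracle access to $f$.
\begin{enumerate}
\item Make adaptive queries, with unlimited randomness and computation.
\item Output $X_0,\dots,X_N$. The output must admit a coupling with the ideal chain $Y_0,\dots,Y_N$ in which
\[
\Pr\big(\norm{X_k-Y_k}\le\delta\big)\ge 9/10\qquad\text{for each }k.
\]
\end{enumerate}

The coupling may depend on $f$ in any way, and the algorithm need not know it. It suffices, for example, that the law of the output be within $2$-Wasserstein distance $\delta/4$, or within total variation distance $1/10$, of the law of $(Y_0,\dots,Y_N)$.

\subsection{Preliminaries}

Rescaling space and time by $\sqrt L$, we take $L=1$. We fix a step-size $T\in(0,1/2]$ and an integer $p\ge1$. A \emph{query} at $x$ returns $f(x)$ and all derivatives of $f$ at $x$ up to order $p$, exactly. Our upper bounds use only gradients. The constants $c,C>0$ may depend on $T$ and $p$ and may change from line to line. A tilde hides polylogarithmic factors, and $W_2$ is the $2$-Wasserstein distance.

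Let $\norm{\grad^if(x)}$ be the supremum of $|\grad^if(x)[u,\dots,u]|$ over unit vectors $u$. By Banach's theorem on symmetric forms, this is the multilinear operator norm. Let $\cA_d$ be the class of analytic functions on $\R^d$ that are minimized at $0$ and satisfy
\[
\tfrac12I\preceq\grad^2f(x)\preceq I,\qquad \norm{\grad^if(x)}\le i!\qquad\text{for all }x\text{ and all }i\ge3 .
\]

We need two facts about the flow. The first is the contraction bound \cite[Lemma 6]{CV19}, which gives, for $\mu$-strongly convex and $1$-smooth $f$ and $T\le1/2$,
\begin{equation}\label{eq:contract}
\norm{\Phi(x,v)-\Phi(y,v)}\le(1-\mu T^2/8)\norm{x-y}.
\end{equation}
The second is
\begin{equation}\label{eq:bilip}
\tfrac T2\norm{v-w}\le\norm{\Phi(x,v)-\Phi(x,w)}\le\norm{v-w}.
\end{equation}
Indeed, the largest distance $\rho$ between the two trajectories satisfies $\rho\le T\norm{v-w}+\rho/8$, and their difference at time $T$ is within $\rho/8$ of $T(v-w)$.

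For $f\in\cA_d$ we have $\Phi(0,0)=0$, so $\norm{Y_k}\le(1-T^2/16)\norm{Y_{k-1}}+\norm{V_k}$. Recall also that the mean squared distance from the mode under $\pi$ is at most $d/\mu$. Hence
\begin{equation}\label{eq:moment}
\Exp\norm{Y_k}^2\le Cd\quad\text{for all }k,\qquad\text{if }f\in\cA_d\text{ and either }Y_0=0\text{ or }Y_0\sim\pi .
\end{equation}

\subsection{Related work}

The result that we examine uses the collocation solver of Lee, Song and Vempala \cite{LSV18}. In our normalization it reads as follows.

\begin{thm}[{\cite[Theorem 5]{CV19}}]\label{thm:CV}
Suppose $\mu I\preceq\grad^2f\preceq I$ and $0<\eps<\sqrt d$. Start HMC at the mode, take $T=1/16000$, and solve each step to tolerance $\delta=\sqrt\mu\,T^2\eps/16$. After $N=O(\kappa\log(d/\eps))$ steps, the iterate is within $\eps/\sqrt\mu$ of $\pi$ in $W_2$. The amortized cost is $\widetilde O(\sqrt{\kappa d}/\eps)$ gradients per step.
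\end{thm}

Following the randomized midpoint method of Shen and Lee \cite{SL19}, Bou-Rabee and Marsden \cite{BM22} gave a randomized integrator of order $3/2$ for \eqref{eq:ode}. It yields a total cost of $\widetilde O(\kappa^{5/3}d^{1/3}\eps^{-2/3})$. Smaller powers of $d$ are known under separability, incoherence and similar structural conditions \cite{MS17,MV18,LSV18}.

The closest lower bound that we know is due to Cao, Lu and Wang. It concerns underdamped Langevin dynamics.

\begin{thm}[{\cite[Theorem 1.1]{CLW20}}]
Fix $0<\mu<L$ and a time horizon. For large $Q$, every randomized algorithm making $Q$ queries to the gradient and to the driving noise has pathwise $L^2$ error $\Omega(\sqrt d\,Q^{-3/2})$ for the dynamics started at rest at the mode, on some $C^2$ potential with $\mu I\preceq\grad^2f\preceq LI$.
\end{thm}

That theorem is about pathwise error, and its hard instances have no uniform bound on higher derivatives. Both restrictions can matter. Its authors argue heuristically that the error of the randomized midpoint method on smooth test functions has order $3$ instead of $3/2$ \cite[Remark 2.3]{CLW20}. In fixed dimension, each additional bounded derivative improves the optimal rate for solving an ODE \cite{HM08}.

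Other lower bounds concern particular samplers \cite{LST21,CCLZ26b} or the sampling problem itself \cite{CDLLN23}. Our bound cannot be deduced from the hardness of sampling, because sampling is cheaper. For constant $\kappa$ and a known mode, $\widetilde O(d^{1/6})$ queries give constant $W_2$ error \cite{CCLZ26}. A recent preprint reaches total variation error $1/10$ for $\kappa\le 2$ with $O_\eta(d^\eta)$ queries, for every $\eta>0$ \cite{OAI26}.

\subsection{Results}

Define
\[
n(\delta)=\min\big\{(\sqrt d/\delta)^{2/3},\ \sqrt d\big\},\qquad n(0)=\sqrt d .
\]
Our main result is that every step costs $n(\delta)$ queries, up to logarithms.

\begin{thm}\label{thm:lower}
Fix $T\in(0,1/2]$ and $p\ge1$, and let $d\ge d_0(T,p)$. Let $N\ge1$, $\delta\ge0$ and $\Lambda=\log(dN)$, and assume $n(\delta)\ge\Lambda^{10}$. Let the ideal chain start either from $Y_0=0$ or from $Y_0\sim\pi$. If a randomized algorithm tracks $N$ steps within $\delta$ for every $f\in\cA_d$, then for some $f\in\cA_d$ its expected number of queries is at least
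\[
c\,N\,n(\delta)/\Lambda^{6}.
\]
\end{thm}

Take $N=1$ and $Y_0\sim\pi$. Then the pair $(Y_0,Y_1)$ costs $\widetilde\Omega(d^{1/3})$ queries at constant $W_2$ error, and $\widetilde\Omega(d^{1/2})$ queries at total variation error $1/10$. Both bounds exceed the cost of two independent samples from $\pi$ by a power of $d$ \cite[Theorems 1.1 and 1.3]{CCLZ26}.

Both terms in $n(\delta)$ are attained, by variants of the solvers in \cite{BM22} and \cite{LSV18}.

\begin{thm}\label{thm:upper}
Fix $T\in(0,1/2]$, and let $0<\delta\le\sqrt d$ and $Y_0=0$. There is an algorithm that tracks $N$ steps within $\delta$ for every $f\in\cA_d$ using $O\big(Nn(\delta)\log^2(2+\sqrt d/\delta)\big)$ gradients in expectation.
\end{thm}

The solver for the term $(\sqrt d/\delta)^{2/3}$ uses no bound on derivatives beyond the second. Thus, in the range of Theorem~\ref{thm:lower}, analyticity starts to pay only at $\delta\approx d^{-1/4}$. The table lists costs per step for constant $\kappa$, without logarithms.

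\begin{center}
{\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
\hline
reference & potentials & error & \# queries\\
\hline
\cite{LSV18,CV19} & $C^2$ & pathwise & $O(d^{1/2}\delta^{-1})$\\
\cite{BM22} & Lipschitz gradient & pathwise & $O(d^{1/3}\delta^{-2/3})$\\
\cite{CLW20} (Langevin) & $C^2$ & pathwise & $\Omega(d^{1/3}\delta^{-2/3})$\\
this paper & analytic & in law, amortized & $\Theta(\min\{d^{1/3}\delta^{-2/3},d^{1/2}\})$\\
\hline
\end{tabular}}
\end{center}

We can now say how far Theorem~\ref{thm:CV} can be improved by changing the solver. Call an algorithm a \emph{$\delta$-implementation} of HMC if it starts at the mode and the conditional law of each $X_k$, given $X_0,\dots,X_{k-1}$, is within $\delta$ in $W_2$ of an ideal step from $X_{k-1}$. This includes every solver allowed in \cite{CV19}.

\begin{thm}\label{thm:total}
Let $d$ be large, $0<\eps\le1$ and $2\le\kappa\le\eps^2\sqrt d$. Take $T$, $\delta$ and $N=\Theta(\kappa\log(d/\eps))$ as in Theorem~\ref{thm:CV}. Among $\delta$-implementations for the class $\mu I\preceq\grad^2f\preceq I$, the smallest worst-case expected number of gradients is
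\[
\widetilde\Theta\big(\kappa^{4/3}d^{1/3}\eps^{-2/3}\big).
\]
\end{thm}

These lower bounds concern the joint law of consecutive iterates. They do not apply to an algorithm that only needs its last iterate to be close to $\pi$. For potentials with merely a Lipschitz gradient and $\delta<d^{-1/4}$, we do not determine the cost per step: our bounds are $\sqrt d$ and $(\sqrt d/\delta)^{2/3}$, up to logarithms.

The idea of the proof is that an ideal step leaves a mark which can be read from its endpoints. We perturb a quadratic by a small random field $G$, and join two consecutive states by the trajectory of the \emph{unperturbed} quadratic. Along this curve $G$ is far below its typical value, and this survives moving the endpoints by $\delta$. On the other hand, $Q$ queries locate only $O(Q)$ well separated points where $G$ is so low.

Gaussian priors, and conditioning them on adaptive linear information, are standard in information-based complexity \cite{TWW88}. To our knowledge, the new ingredients are the mark (Lemma~\ref{lem:deep}) and a bound on extrapolation from exact queries to an analytic field (Claim~\ref{claim:extrap}).

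\section{The hard targets}

This section constructs a random element of $\cA_d$ and defines the mark. Under the hypotheses of Theorem~\ref{thm:lower}, set
\[
m=\frac{n(\delta)}{\Lambda^4},\quad \ell=\frac{\sqrt d}{m},\quad M=\Big\lfloor\frac m{\Lambda^2}\Big\rfloor,\quad a=\frac1{\Lambda^2\sqrt d},\quad \lambda=\frac1{\Lambda^2\sqrt m},\quad \tau=\frac{\sqrt d}{\Lambda^2m}.
\]
The field will have correlation length $\ell$, so a step crosses about $m$ correlation lengths. It will deflect the step by about $\lambda\ell$, and the mark will have depth about $\tau$. Since $\Lambda^{10}\le n(\delta)\le\sqrt d$ and $\delta\le\sqrt d\,n(\delta)^{-3/2}$, we have
\begin{equation}\label{eq:params}
\Lambda^6\le m\le\sqrt d/\Lambda^4,\qquad \ell\ge1,\qquad \tau\ge\Lambda^2,\qquad \Lambda/m\le\lambda,\qquad \delta/\ell\le\lambda\Lambda^{-4}.
\end{equation}
Asymptotic notation refers to $d\to\infty$ and is uniform in $N$, $\delta$ and the algorithm. We write $O_P$ and $o_P$ for bounds in probability.

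Let $\cH$ be the Hilbert space of functions with reproducing kernel $K_z(x)=e^{-\norm{x-z}^2/2}$. It has the orthonormal basis $e^{-\norm x^2/2}x^\nu/\sqrt{\nu!}$, indexed by multi-indices $\nu$. Every $h\in\cH$ satisfies $\partial^\nu h(z)=\ip h{\partial_z^\nu K_z}$. Let $\xi$ be the centered Gaussian process on $\cH$ with $\Exp\,\xi(g)\xi(h)=\ip gh$, and put
\[
G(z)=\xi(K_z)=e^{-\norm z^2/2}\sum_\nu\xi_\nu\frac{z^\nu}{\sqrt{\nu!}},
\]
where the $\xi_\nu$ are independent standard normals. Each $G(z)$ and each $\grad G(z)$ is standard Gaussian, and
\begin{equation}\label{eq:cov}
\Exp\ip{\grad G(z)}{\grad G(w)}=\big(d-\norm{z-w}^2\big)e^{-\norm{z-w}^2/2}.
\end{equation}
The target is
\[
f_G(x)=\tfrac38\norm x^2+a\ell^2F(x/\ell),\qquad F=\chi G,\qquad \chi(z)=\frac{\norm z^2}{m^2}e^{-\norm z^2/m^2}.
\]
The factor $\chi$ fixes the mode at $0$ and controls the field at infinity. A query to $f_G$ at $x$ can be answered by a query to $G$ at $x/\ell$, so we let algorithms query $G$.

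Almost surely, $G$ extends to an entire function on $\mathbb C^d$. Call $G$ \emph{regular} if
\[
|G(z+\zeta u)|\le C_0\sqrt{d\log(2+\norm z)}
\]
for all $z\in\R^d$, all unit $u\in\R^d$ and all complex $|\zeta|\le1$. Here $C_0$ is a large absolute constant.

\begin{lemma}\label{lem:regular}
The field $G$ is regular with probability $1-o(1)$. If $G$ is regular and $d$ is large, then $f_G\in\cA_d$ and
\begin{equation}\label{eq:unif}
\norm{\grad^2F}+\norm{\chi\grad G}+m\norm{G\grad\chi}\le C\sqrt{d\Lambda}\quad\text{on }\R^d .
\end{equation}
In that case also $\norm{\grad^2G(z)}\le C\sqrt{d\Lambda}$ for $\norm z\le d$.
\end{lemma}

\begin{proof}
The series gives $\Exp|G(z+\mathrm iw)|^2=e^{2\norm w^2}$ for $z,w\in\R^d$. By Cauchy's estimate, $G$ is therefore a bounded and $C$-Lipschitz map from the tube $\norm w\le1$ into $L^2$. The part of the tube with $\norm z\le2^j$ has $L^2$ diameter at most $C$, and its covering number at scale $\eta$ is at most $(C2^j/\eta)^{2d}$. Apply Dudley's bound and the Borell--TIS inequality \cite{AT07} to the real and imaginary parts. They give $|G|\le C\sqrt{dj}$ on this set, except with probability $e^{-dj}$. Summing over $j\ge1$ proves the first statement.

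Directly from the definition,
\[
|\chi(z+\zeta u)|+m\norm{\grad\chi(z)}\le Ce^{-\norm z^2/(2m^2)} .
\]
Since $m\le d$, we also have $e^{-\norm z^2/(2m^2)}\sqrt{\log(2+\norm z)}\le C\sqrt\Lambda$. For regular $G$, Cauchy's estimate in $\zeta$ gives
\[
\norm{\grad^iG(z)}\le C\,i!\sqrt{d\log(2+\norm z)},\qquad\norm{\grad^iF(z)}\le C\,i!\sqrt{d\Lambda}.
\]
These imply the stated bounds. For $i\ge2$, the $i$th derivative of $a\ell^2F(x/\ell)$ has norm at most $C\,i!\,\Lambda^{-3/2}$. Finally $\grad F(0)=0$, so $f_G\in\cA_d$ for large $d$.
\end{proof}

Let $\omega=\sqrt3/2$ and $s(t)=\sin(\omega t)/\omega$. For the potential $\frac38\norm x^2$, the trajectory that goes from $x$ to $y$ in time $T$ is $(s(T-t)x+s(t)y)/s(T)$. We sample it at the times $t_j=T/3+jT/(3M)$, for $j=1,\dots,M$. The \emph{test points} of the pair $(x,y)$ are
\[
z_j(x,y)=\frac{\beta_jx+\alpha_jy}{\ell},\qquad\alpha_j=\frac{s(t_j)}{s(T)},\qquad\beta_j=\frac{s(T-t_j)}{s(T)} .
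\]
Note that $\alpha_j,\beta_j\in[c,1]$, and that $|\alpha_i-\alpha_j|\ge c/M$ for $i\ne j$.

A pair is \emph{low} if $G\le-\Lambda$ at $M/2$ or more of its test points. The pair $(x,y)$ is \emph{$\rho$-deep} if every pair $(x',y')$ with $\norm{x'-x}\le\rho$ and $\norm{y'-y}\le\rho$ is low. A family of pairs is \emph{separated} if all its test points, listed with multiplicity, are at mutual distance at least $\Lambda^{3/2}$.

\section{Lower bound for simulating ideal HMC}

We derive Theorem~\ref{thm:lower} from two lemmas. In both, an algorithm makes at most $Q\le NM$ queries to $G$, and probabilities include the choice of $G$. The first says that an ideal step carries the mark.

\begin{lemma}[Ideal steps are deep]\label{lem:deep}
Fix a constant $B$. Let $X$ be an output of the algorithm with $\norm X\le B\sqrt d$, and let $V$ be an independent standard Gaussian vector. With probability $1-o(1)$, the field $G$ is regular and the pair $(X,\Phi(X,V))$ for the potential $f_G$ is $2\delta$-deep.
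\end{lemma}

The second says that the mark is expensive to produce.

\begin{lemma}[Few queries give few low pairs]\label{lem:few}
Let $X_0,\dots,X_N$ be outputs of the algorithm. Let $N^*$ be the largest size of a separated family of low pairs of the form $(X_{k-1},X_k)$. Then $N^*\le16Q/M$ with probability $1-o(1)$.
\end{lemma}

We prove these in Sections~\ref{sec:few} and~\ref{sec:deep}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Q=\lfloor NM/100\rfloor$. Suppose that a tracking algorithm makes at most $Q/100$ queries in expectation on every $f\in\cA_d$. We derive a contradiction, which proves the theorem because $Q/100\ge cNn(\delta)/\Lambda^6$.

If the algorithm attempts more than $Q$ queries, stop it and output zeros. For $f\in\cA_d$ this changes the output law by at most $0.01$ in total variation. So there is still a coupling with $\Pr(\norm{X_k-Y_k}>\delta)\le0.11$ for each $k$. Run the stopped algorithm on $f_G$. By Lemma~\ref{lem:few},
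\begin{equation}\label{eq:count}
\Exp N^*\le(0.16+o(1))N .
\end{equation}

Now fix a regular $G$ and such a coupling for $f_G$. We first show that the test points of the ideal chain are far apart. By \eqref{eq:bilip}, for any $x$ and $w$ the set $\{v:\norm{\Phi(x,v)-w}\le c\sqrt d\}$ has diameter at most $4c\sqrt d/T$. Its Gaussian measure is thus at most $e^{-d}$ when $c$ is small.

Compare a test point of $(Y_{k-1},Y_k)$ with another test point of the same pair or of an earlier pair. Their difference is $(\theta Y_k-w)/\ell$, where $|\theta|\ge c/M$ and $w$ is determined by $Y_0,\dots,Y_{k-1}$. Except with probability $e^{-d}$, its norm is at least $c\sqrt d/(M\ell)\ge c\Lambda^2$. There are at most $e^{2\Lambda}$ comparisons, and $\Lambda=o(d)$. So with probability $1-o(1)$ all these distances are at least $c\Lambda^2$.

Next, let $q(x,\rho)$ be the probability over $V$ that $(x,\Phi(x,V))$ is not $\rho$-deep. If $\norm{x-y}\le\delta$, then \eqref{eq:contract} gives $q(y,\delta)\le q(x,2\delta)$. Using \eqref{eq:moment}, choose $B$ so that $\Pr(\norm{Y_k}>(B-1)\sqrt d)\le0.01$ for all $k$. Since $\delta\le\sqrt d$,
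\[
\Pr\big((Y_{k-1},Y_k)\text{ is not $\delta$-deep}\big)=\Exp\,q(Y_{k-1},\delta)\le0.12+e_k(G),
\]
where
\[
e_k(G)=\Exp\Big[q(X_{k-1},2\delta)\,\mathbf 1\{\norm{X_{k-1}}\le B\sqrt d\}\ \Big|\ G\Big].
\]

Call $k$ \emph{good} if $(Y_{k-1},Y_k)$ is $\delta$-deep, $\norm{X_{k-1}-Y_{k-1}}\le\delta$ and $\norm{X_k-Y_k}\le\delta$. This has probability at least $0.66-e_k(G)$. For good $k$ the pair $(X_{k-1},X_k)$ is low, and its test points are within $2\delta/\ell\le1$ of the ideal ones. Hence the pairs with good $k$ form a separated family with probability $1-o(1)$, and
\[
\Exp[N^*\mid G]\ge(0.66-o(1))N-\sum_{k=1}^Ne_k(G).
\]
Neither side depends on the coupling, and we now average over regular $G$. Apply Lemma~\ref{lem:deep} to $X_{k-1}$, replaced by $0$ when its norm exceeds $B\sqrt d$. It shows that each $e_k(G)$ has mean $o(1)$. Therefore $\Exp N^*\ge(0.66-o(1))N$, contradicting \eqref{eq:count}.
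\end{proof}

\subsection{Proof of Lemma~\ref{lem:few}}\label{sec:few}

The \emph{transcript} consists of the algorithm's random seed, its queries and their answers. Let $S\subset\cH$ be the span of the functions $\partial_q^\nu K_q$, over all query points $q$ and all $|\nu|\le p$. We first separate what the algorithm has seen from the rest of the field.

\begin{claim}[Resampling]\label{claim:resample}
On an enlarged probability space, $G=\Gt+\psi$, where $\Gt$ has the law of $G$ and is independent of the transcript, $\psi\in S$, and
\[
\Exp\norm\psi_\cH^2\le2Q(d+1)^p\le Ce^{(p+1)\Lambda}.
\]
\end{claim}

\begin{proof}
Orthonormalize the spanning functions in the order in which they are queried, discarding dependent ones. This gives $e_1,e_2,\dots$, at most $Q(d+1)^p$ in number. Each $e_i$ is determined by the seed and $\xi(e_1),\dots,\xi(e_{i-1})$. By induction, conditionally on these data, $\xi$ has its original law on the orthogonal complement of $e_1,\dots,e_{i-1}$. In particular, $\xi(e_i)$ is conditionally standard normal.

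Take fresh independent standard normals $\eta_i$. Define $\tilde\xi=\xi$ on $S^\perp$ and $\tilde\xi(e_i)=\eta_i$. Given the transcript, $\tilde\xi$ has the unconditional law of $\xi$. The claim holds with $\Gt(z)=\tilde\xi(K_z)$ and $\psi=\sum_i(\xi(e_i)-\eta_i)e_i$.
\end{proof}

Since $G$ is analytic, a cluster of exact queries can reveal its value at a distant point. The next claim bounds the number of points where this happens. Write $\Pi_S$ for the orthogonal projection onto $S$, and put $r=p+1$.

\begin{claim}[Limited extrapolation]\label{claim:extrap}
Let $J\ge1$ be an integer. Let $Z\subset\R^d$ be a finite set with mutual distances at least $\rho$, where $|Z|e^{-\rho^2/(2Jr)}\le1$. For any $Q$ query points, all but at most $8Q$ points $z\in Z$ satisfy
\[
\norm{\Pi_SK_z}_\cH\le2^{r-J}.
\]
\end{claim}

\begin{proof}
Let $\cH_0$ be the space with reproducing kernel $K^0_z(x)=e^{-\norm{x-z}^2/(2Jr)}$, so that $K_z=(K_z^0)^{Jr}$. By Aronszajn's theorem on products of kernels \cite[Part I, \S8]{A50}, a product of $Jr$ functions from $\cH_0$ lies in $\cH$, with norm at most the product of their $\cH_0$ norms.

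Let $g_z$ be the projection of $K_z^0$, in $\cH_0$, onto the span of the functions $K_q^0$ at the query points. This span has dimension at most $Q$. The Gram matrix of $(K^0_z)_{z\in Z}$ has nonnegative entries and row sums at most $2$. Hence $\sum_z\ip{K_z^0}{e}^2\le2$ for every unit vector $e\in\cH_0$. Summing over an orthonormal basis of the span gives
\[
\sum_{z\in Z}\norm{g_z}_{\cH_0}^2\le2Q .
\]
Thus $\norm{g_z}_{\cH_0}\le1/2$ for all but at most $8Q$ points. For such a point, define
\[
h=\big((K_z^0)^J-g_z^{\,J}\big)^r .
\]
By the reproducing property, $g_z(q)=K_z^0(q)$ at every query point. So all derivatives of $h$ of order at most $p$ vanish there, which means that $h\perp S$. Expanding the $r$th power and using the product theorem, we get
\[
\norm{\Pi_SK_z}_\cH\le\norm{K_z-h}_\cH\le(1+2^{-J})^r-1\le2^{r-J}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
The $NM\le e^\Lambda$ test points of the output are determined by the transcript, and so are independent of $\Gt$. With probability $1-o(1)$ we have $\Gt>1-\Lambda$ at all of them, and also $\norm\psi_\cH\le e^{r\Lambda}$. Assume both.

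Let $Z$ be the set of test points of any separated family of output pairs. For large $d$, Claim~\ref{claim:extrap} applies with $\rho=\Lambda^{3/2}$ and $J=\lceil3r\Lambda\rceil$. For all but $8Q$ points $z\in Z$ it gives
\[
|\psi(z)|=|\ip\psi{\Pi_SK_z}|\le e^{r\Lambda}2^{r-J}\le1,
\]
and hence $G(z)>-\Lambda$. Each low pair in the family accounts for at least $M/2$ of the exceptional points. So there are at most $16Q/M$ of them.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:deep}}\label{sec:deep}

Write $G=\Gt+\psi$ as in Claim~\ref{claim:resample}, with $V$ independent of everything else. Then $\Gt$ is independent of $(X,V)$. Both $G$ and $\Gt$ are regular with probability $1-o(1)$. Constants may now depend on $B$.

In units of $\ell$, the true trajectory $z(t)=x(t)/\ell$ solves $z''=-\omega^2z-a\grad F(z)$. The unperturbed trajectory with the same initial data is
\[
\gamma(t)=\big(X\cos\omega t+Vs(t)\big)/\ell .
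\]
Write $\gamma_j=\gamma(t_j)$. With probability $1-o(1)$, we have $\norm V\le2\sqrt d$ and the component of $V$ orthogonal to $X$ has norm at least $\sqrt d/2$. In that case, for $t,u\in[0,T]$,
\begin{equation}\label{eq:geom}
cmt\le\norm{\gamma(t)}\le Cm,\qquad cm|t-u|\le\norm{\gamma(t)-\gamma(u)}\le Cm|t-u| .
\end{equation}

\paragraph{The function $\psi$ is negligible along $\gamma$.}
Fix $t\in[\Lambda/m,T]$ and condition on everything except $V$. Then $\gamma(t)$ is Gaussian with covariance $\sigma^2I$, where $\sigma^2=s(t)^2m^2/d$. Thus $\sigma^2\le1/2$ and $\sigma^2d\ge c\Lambda^2$.

Let $h_z$ denote either $K_z$ or $\partial_{z_i}K_z$ for a fixed $i$. In both cases $\ip{h_z}{h_w}^2\le Ce^{-\norm{z-w}^2/2}$. Let $\gamma^*$ be an independent copy of $\gamma(t)$. The Cauchy--Schwarz inequality in $\cH\otimes\cH$ gives
\begin{align*}
\Exp_V\ip\psi{h_{\gamma(t)}}^2
&=\ip{\psi\otimes\psi}{\Exp_V\,h_{\gamma(t)}\otimes h_{\gamma(t)}}\\
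&\le\norm\psi_\cH^2\Big(\Exp\ip{h_{\gamma(t)}}{h_{\gamma^*}}^2\Big)^{1/2}
\le C\norm\psi_\cH^2(1+2\sigma^2)^{-d/4}\le C\norm\psi^2_\cH e^{-c\Lambda^2}.
\end{align*}
The factor $e^{-c\Lambda^2}$ outweighs every fixed power of $e^\Lambda=dN$. By Claim~\ref{claim:resample}, we conclude that
\begin{equation}\label{eq:psi}
\sum_{j=1}^M\big(|\psi(\gamma_j)|+\norm{\grad\psi(\gamma_j)}\big)+\int_{\Lambda/m}^T\norm{\grad\psi(\gamma(t))}\dif t=O_P(1/d).
\end{equation}

\paragraph{The deflection is nearly linear in the field.}
The deflection $\Delta=z-\gamma$ and its linear approximation $D$ are
\begin{align*}
\Delta(t)&=-a\int_0^ts(t-u)\,\grad F\big(\gamma(u)+\Delta(u)\big)\dif u,\\
D(t)&=-a\int_0^ts(t-u)\,\chi(\gamma(u))\,\grad\Gt(\gamma(u))\dif u .
\end{align*}
Let $\widetilde\Exp$ denote expectation over $\Gt$, for fixed $(X,V)$ satisfying \eqref{eq:geom}. By \eqref{eq:cov} and \eqref{eq:geom},
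\begin{equation}\label{eq:D}
\widetilde\Exp\norm{D(t)}^2\le a^2d\int_0^T\!\!\int_0^Te^{-cm^2(u-u')^2}\dif u\dif u'\le\frac{Ca^2d}{m}=C\lambda^2 .
\end{equation}
To compare $\Delta$ with $D$, write
\[
\grad F(\gamma+\Delta)-(\chi\grad\Gt)(\gamma)=\big[\grad F(\gamma+\Delta)-\grad F(\gamma)\big]+(G\grad\chi)(\gamma)+(\chi\grad\psi)(\gamma).
\]
We bound the first two terms by \eqref{eq:unif}. For times below $\Lambda/m$, we bound the third by applying \eqref{eq:unif} to both $G$ and $\Gt$. Since $a\sqrt{d\Lambda}=\Lambda^{-3/2}$, this gives
\[
\sup_t\norm{\Delta-D}\le C\Lambda^{-3/2}\Big(\int_0^T\norm\Delta\dif t+\frac\Lambda m\Big)+a\int_{\Lambda/m}^T\norm{\grad\psi(\gamma)}\dif t .
\]
Substitute $\norm\Delta\le\norm D+\norm{\Delta-D}$ and absorb the second part into the left side. By \eqref{eq:params}, \eqref{eq:psi} and \eqref{eq:D}, we obtain $\sup_t\norm{\Delta-D}=O_P(\lambda\Lambda^{-3/2})$.

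Now let $(x',y')$ be any pair with $\norm{x'-X}\le2\delta$ and $\norm{y'-\Phi(X,V)}\le2\delta$. Write $x'/\ell=\gamma(0)+R_0$ and $y'/\ell=\gamma(T)+D(T)+R_1$. Since $\gamma_j=\beta_j\gamma(0)+\alpha_j\gamma(T)$, its test points are
\begin{equation}\label{eq:test}
z_j=\gamma_j+\alpha_jD(T)+\beta_jR_0+\alpha_jR_1,\qquad\text{with}\quad\norm{R_0}+\norm{R_1}=O_P(\lambda\Lambda^{-3/2}).
\end{equation}
This bound, like those below, holds simultaneously for all such pairs.

\paragraph{The deflection points downhill at most test points.}
Let $U_j=\grad\Gt(\gamma_j)$. By \eqref{eq:cov},
\[
\widetilde\Exp\ip{U_j}{D(T)}=-a\int_0^Ts(T-u)\chi(\gamma(u))\big(d-\norm{\gamma(u)-\gamma_j}^2\big)e^{-\norm{\gamma(u)-\gamma_j}^2/2}\dif u .
\]
The integrand is nonnegative, because $\norm{\gamma(u)-\gamma_j}^2\le Cm^2\le d/2$. When $|u-t_j|\le1/m$ we have $u\in[T/4,3T/4]$, and \eqref{eq:geom} shows that the integrand is at least $cd$. Since $ad/m=\tau$,
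\begin{equation}\label{eq:mean}
b_j:=\alpha_j\,\widetilde\Exp\ip{U_j}{D(T)}\le-c\tau\qquad\text{for every }j.
\end{equation}

To control fluctuations we use the following fact. If $(U,Z)$ is centered and jointly Gaussian and $U$ is standard, then
\begin{equation}\label{eq:var}
\operatorname{Var}\ip UZ\le2\,\Exp\norm Z^2 .
\end{equation}
Indeed, write $Z=AU+Z'$ with $Z'$ independent of $U$. The variance is at most $2\norm A_F^2+\Exp\norm{Z'}^2$, while $\Exp\norm Z^2=\norm A_F^2+\Exp\norm{Z'}^2$.

By \eqref{eq:D}, \eqref{eq:var} and $\lambda^2/\tau^2=m/d=o(1)$, we have
\begin{equation}\label{eq:fluct}
\frac1M\sum_j\big(\alpha_j\ip{U_j}{D(T)}-b_j\big)^2=O_P(\lambda^2)=o_P(\tau^2).
\end{equation}

\paragraph{Moving the endpoints does not remove this effect.}
Let $\Gamma$ be the Gram matrix of $U_1,\dots,U_M$. The points $\gamma_j$ are at mutual distance at least $c\Lambda^2$, so \eqref{eq:cov} gives $\|\widetilde\Exp\Gamma\|\le2d$. By \eqref{eq:var}, $\widetilde\Exp\|\Gamma-\widetilde\Exp\Gamma\|_F^2\le2dM^2\le2d^2$. Hence $\norm\Gamma=O_P(d)$. Using $d\lambda^2=m\tau^2$, we get for $i=0,1$
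\begin{equation}\label{eq:frame}
\frac1M\sum_j\ip{U_j}{R_i}^2\le\frac{\norm\Gamma\norm{R_i}^2}M=O_P\Big(\frac{m\tau^2}{M\Lambda^3}\Big)=O_P\Big(\frac{\tau^2}\Lambda\Big).
\end{equation}

Finally, expand $G$ at $\gamma_j$. By \eqref{eq:D} and \eqref{eq:test}, $\max_j\norm{z_j-\gamma_j}=O_P(\lambda)$. The Hessian bound in Lemma~\ref{lem:regular} and \eqref{eq:psi} give, uniformly in $j$,
\[
G(z_j)=\Gt(\gamma_j)+\ip{U_j}{z_j-\gamma_j}+O_P\big(1/d+\sqrt{d\Lambda}\,\lambda^2\big).
\]
Here $\sqrt{d\Lambda}\,\lambda^2=\tau\Lambda^{-3/2}$, and $\frac1M\sum_j\Gt(\gamma_j)^2=O_P(1)$. Combining this with \eqref{eq:test}, \eqref{eq:fluct} and \eqref{eq:frame}, we obtain
\[
\sup_{(x',y')}\ \frac1M\sum_j\big(G(z_j)-b_j\big)^2=o_P(\tau^2).
\]
By \eqref{eq:mean}, with probability $1-o(1)$ every one of these pairs has $G(z_j)\le-c\tau/2$ for at least half of the indices $j$. As $\tau\ge\Lambda^2$, all of them are low. \qed

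\section{Cost of discretized HMC}

It remains to prove Theorems~\ref{thm:upper} and~\ref{thm:total}. The solvers below are versions of stratified Monte Carlo integration \cite{BM22} and of collocation \cite{LSV18}. We include short proofs to get the bounds in the form that we need.

\begin{lemma}\label{lem:solver}
Let $\grad f$ be $1$-Lipschitz, $T\le1/2$, $\delta>0$ and $A=\norm v+\norm{\grad f(x)}$.
\begin{enumerate}
\item One can compute $\Phi(x,v)$ with root mean square error $\delta$ using $O(1+(A/\delta)^{2/3})$ gradients.
\item If $f\in\cA_d$, one can compute it with error $\delta$ using $O\big((1+A)\log^2(2+(1+A)/\delta)\big)$ gradients.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g(t)=\grad f(x(t))$, so that $x(t)=x+tv-\int_0^T(t-u)_+g(u)\dif u$. This gives
\begin{equation}\label{eq:travel}
\sup_t\norm{x(t)-x}\le\tfrac87\Big(T\norm v+\tfrac{T^2}2\norm{\grad f(x)}\Big)\le\norm v+\tfrac17\norm{\grad f(x)} .
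\end{equation}
Hence $\norm g$, $\norm{x'}$ and the Lipschitz constant of $g$ are all $O(A)$.

For the first part, divide $[0,T]$ into cells of length $h$, and choose $u_i$ independently and uniformly in the $i$th cell. Define, recursively in time,
\[
y(t)=x+tv-h\sum_i(t-u_i)_+\grad f(y(u_i)).
\]
Let $\eta(t)=h\sum_i(t-u_i)_+g(u_i)-\int_0^T(t-u)_+g(u)\dif u$. Then
\[
\sup_t\norm{y(t)-x(t)}\le T^2\sup_t\norm{y(t)-x(t)}+\sup_t\norm{\eta(t)}.
\]
The cell containing $t$ contributes $O(Ah^2)$ to $\eta(t)$. The earlier cells contribute $tP-P'$, where $P$ and $P'$ are partial sums of the quadrature errors for $g(u)$ and for $ug(u)$. In each sum the terms are independent, centered and of size $O(Ah^2)$. Doob's inequality gives $\Exp\sup_t\norm{\eta(t)}^2=O(A^2h^3)$, which proves the first part.

For the second part, the derivative bounds show that the Taylor series of $\grad f$ at any real point converges on a complex ball of radius $c$, and is $C$-Lipschitz there. Picard iteration in complex time then extends $x$ to a disc of radius $c/(1+A)$ around any $t_0\in[0,T]$, with $\norm{g(t)-g(t_0)}\le C$ on the disc. So $[0,T]$ splits into $O(1+A)$ intervals, on each of which $g$ is within $C2^{-J}$ of a polynomial of degree $J$.

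Let $\mathcal I$ be interpolation at the $J+1$ Gauss--Legendre nodes of each interval. Gauss quadrature has positive weights and integrates $\norm{\mathcal Iw}^2$ exactly. Therefore $\int_0^T\norm{\mathcal Iw}\dif t\le T\sup\norm w$ for every $w$. It follows that the map
\[
y\ \longmapsto\ \Big(t\mapsto x+tv-\int_0^t(t-u)\,\mathcal I[\grad f\circ y](u)\dif u\Big)
\]
is a $\frac14$-contraction in the supremum norm, and that it moves the true solution by at most $C2^{-J}$. After $J$ iterations from the constant path, the error is $O((1+A)2^{-J})$. The cost is $O((1+A)J^2)$ gradients.
\end{proof}

Errors accumulate as in \cite{CV19}. Given a $\delta$-implementation, couple each $X_k$ optimally with $\Phi(X_{k-1},V_k)$, conditionally on the past. Drive the ideal chain with the same $V_k$. By \eqref{eq:contract} and the triangle inequality in $L^2$,
\begin{equation}\label{eq:accum}
\norm{X_k-Y_k}_{L^2}\le(1-\mu T^2/8)^k\norm{X_0-Y_0}_{L^2}+\frac{8\delta}{\mu T^2}.
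\end{equation}
Taking $Y_0\sim\pi$ shows that every $\delta$-implementation has the sampling guarantee of Theorem~\ref{thm:CV}. Now take $f\in\cA_d$ and $X_0=Y_0=0$, so that we may use $\mu=1/2$. By Chebyshev's inequality, \emph{a $\delta$-implementation tracks the ideal chain within $64\delta/T^2$ on $\cA_d$}.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:solver} in each step with tolerance $T^2\delta/64$. Use its first part if $\delta\ge d^{-1/4}$ and its second part otherwise. The resulting algorithm tracks within $\delta$. By \eqref{eq:moment} and \eqref{eq:accum}, each step has $\Exp A^2=O(d)$. So the expected cost of a step is $O((\sqrt d/\delta)^{2/3})$ in the first case and $O(\sqrt d\log^2(2+\sqrt d/\delta))$ in the second.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Since $\kappa\ge2$, the class contains $\cA_d$. On $\cA_d$, every $\delta$-implementation tracks within $64\delta/T^2=4\eps/\sqrt\kappa\ge d^{-1/4}$. We have
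\[
n(4\eps/\sqrt\kappa)=\Theta\big((\kappa d)^{1/3}\eps^{-2/3}\big),\qquad\Lambda=O(\log d).
\]
Theorem~\ref{thm:lower} therefore applies for large $d$ and gives the lower bound.

For the upper bound, use the first part of Lemma~\ref{lem:solver}. As in \cite[Lemma 4.2]{LSV18}, we need to bound the average squared gradient along the chain. Consider a step from $(x,v)$, and write $g=\norm{\grad f(x)}$. By \eqref{eq:travel}, $\norm{x'(T)}\ge\frac67Tg-2\norm v$, so $\norm{x'(T)}^2\ge\frac13T^2g^2-4\norm v^2$. Conservation of energy gives
\[
f(\Phi(x,v))\le f(x)-\tfrac16T^2g^2+3\norm v^2 .
\]
Also $\norm{\grad f(\Phi(x,v))}\le2g+\norm v$. If the solver makes an error $E$, smoothness and Young's inequality give
\[
f(\Phi(x,v)+E)\le f(x)-\tfrac1{12}T^2g^2+C\big(\norm v^2+\norm E^2\big).
\]
Sum over the steps and take expectations. Since $X_0$ minimizes $f$, we get
\[
\sum_{k=0}^{N-1}\Exp\norm{\grad f(X_k)}^2\le CNd .
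\]
By Jensen's inequality, the expected number of gradients is $O(N(\sqrt d/\delta)^{2/3})$. This is $O(\kappa^{4/3}d^{1/3}\eps^{-2/3}\log(d/\eps))$, as claimed.
\end{proof}

\end{document}
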